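# Multiplicity of Threshold Equilibria under Poisson Observations: Sharp Bounds for Gamma–Poisson Global Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Global Game of Vasconcelos and Touri, in which $N$ agents receive Poisson signals about a state $x$ with a Gamma prior of integer shape. The benefit of activating is linear in the number of active agents, and the cost is $x^p$, where $p$ is a nonzero integer and the expected cost is finite. The mean-field potential of this game was observed numerically to be unimodal. We show that it can have two peaks, and that for every $N$ the potential along common thresholds has at most two. We then determine, up to constant factors, how many of the thresholds $0,\dots,T$ can be equilibria of a single game. The answer is $T^{5/6}$ when $N$ is at most an explicit critical size, and $T^{3/4}$ otherwise. For $p=\pm1$ the critical size is 29. For $p>0$, neither upper bound extends to log-concave priors, which can produce order $\sqrt T$ peaks or order $T$ equilibria.

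## I. Introduction

Bacteria that count signaling molecules, and devices that count photons, must coordinate on the basis of integer-valued observations. Vasconcelos and Touri [1] modeled such systems as a Global Game with a Gamma prior and Poisson signals. They established the existence of a Bayesian Nash equilibrium (BNE) in threshold policies, and proposed to compute one by maximizing a mean-field potential. In their numerical examples this potential is unimodal.

It is natural to hope that unimodality is a theorem, and that existence can be strengthened to uniqueness, or nearly so. In this paper we determine how far both statements can be pushed.

### A. Uniqueness and Multiplicity in Global Games

With continuous signals, vanishing noise and suitable dominance regions, Global Games select a unique equilibrium [2], [3]. An informative prior can restore multiplicity, but the linear Gaussian model has at most three symmetric threshold equilibria [3, Sec. 3.1]. A recent uniqueness theorem for a two-stage Gaussian game appears in [4]. In [5], multiplicity is related to the *rank belief*, the probability that an agent assigns to another agent having a lower signal. We borrow this notion.

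Poisson signals were studied with a degenerate uniform prior in [6] and with a Gamma prior in [1]. For $p>0$, [1, Cor. 1] confines best-response thresholds to a set $\{0,\dots,\bar T\}$. We know of no earlier bound on the number of threshold equilibria better than $\bar T+1$, and of no bound on the number of peaks.

The new feature of counting data is that two agents can tie. Near signal $T$, a tie typically has probability of order $T^{-1/2}$, and a threshold is an equilibrium when the indifference condition holds to that accuracy. A zero of multiplicity $m$ in the indifference condition therefore produces about $T^{1-1/(2m)}$ equilibria. The problem is to find which multiplicities the model allows, and to rule out larger counts in the parameter regimes where this approximation fails.

### B. Contributions

Under the assumptions of Section II, we prove the following.

1. The potential along common thresholds has at most two peaks. For $p>0$ we give an exact condition for the mean-field potential to have two. The condition is met in one of the numerical settings of [1], at a different gain.

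2. The maximum number of equilibrium thresholds in $\{0,\dots,T\}$ has order $T^{5/6}$ up to a critical population size, and order $T^{3/4}$ beyond it. The upper bounds are uniform in the prior parameters, the signal rate and the gain. The lower bounds are attained by strict equilibria.

3. For $p>0$, there are log-concave priors with order $\sqrt T$ peaks, and with order $T$ strict equilibrium thresholds.

### C. Notation

We write $\Delta f(n)=f(n+1)-f(n)$ and $x_+=\max\{x,0\}$. The standard normal distribution function and density are $\Phi$ and $\phi$. A sequence is *unimodal* if it is first nondecreasing and then nonincreasing, where either phase may be empty. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$, unless stated otherwise.

### D. Organization

Section II states the model, and Section III develops the structure of rank beliefs. Section IV counts peaks and Section V counts equilibria. Section VI treats log-concave priors, and Section VII concludes. Two longer proofs are given in the appendices.

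## II. System Model

### A. State, signals and utilities

The state $X$ is Gamma distributed with shape $k\in\mathbb N$ and rate $\theta>0$. Given $X$, the $N\ge2$ agents observe independent Poisson signals with mean $\lambda X$, where $\lambda>0$. We denote the signals of two distinct agents by $Y$ and $Y'$. Agent $i$ chooses $a_i\in\{0,1\}$, where 1 means activation, and receives
$$a_i\Big(\frac gN\sum_{j=1}^N a_j-X^p\Big),\qquad g>0 .$$
We assume that $p$ is a nonzero integer and that $k+p\ge1$, which is the condition for $\mathbf E[X^p]<\infty$. Set
$$d=|p|,\qquad \eta=\frac1{N-1}.$$
We also allow $N=\infty$, with $\eta=0$. In that case all agents use one policy, and the benefit is $g$ times the conditional probability of activation given $X$.

### B. Threshold policies and the potential

The policy with threshold $\tau\in\mathbb Z_{\ge0}$ activates on $\{y\le\tau\}$ if $p>0$, and on $\{y>\tau\}$ if $p<0$. In both cases we call the action taken on $\{y\le\tau\}$ the *low-signal action*.

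**Definition 1 (Equilibrium threshold).** A threshold is an *equilibrium threshold* if the profile in which every agent uses it is a BNE. It is *strict* if the best action is unique at every signal.

Let $U_\tau$ be the conditional probability of activation given $X$ under threshold $\tau$. Up to an additive constant, the potential of [1] per agent at a common threshold is
$$\Psi(\tau)=\mathbf E\Big[\frac g{1+\eta}\Big(\frac{U_\tau^2}2+\eta U_\tau\Big)-U_\tau X^p\Big].\tag{1}$$
For $N=\infty$ this is the mean-field potential.

**Definition 2 (Peak).** A *peak* is a run of consecutive thresholds on which $\Psi$ is constant and larger than at each adjacent threshold. If $\Psi$ is eventually increasing, then $\tau=\infty$ also counts as a peak.

## III. Rank Beliefs and Their Structure

### A. The equilibrium condition

Let $\hat c(n)=\mathbf E[X^p\mid Y=n]$, and define
$$A(n)=\mathbf P(Y'\le n\mid Y=n),\qquad B(n)=\mathbf P(Y'<n\mid Y=n).$$
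The probability of a tie is $J=A-B$, and the rank belief is $R=(A+B)/2$. Define the *indifference level*
$$h(n)=\begin{cases}\frac{1+\eta}{g}\,\hat c(n)-\eta,&p>0,\\[2pt] 1+\eta-\frac{1+\eta}{g}\,\hat c(n),&p<0,\end{cases}$$
and set $D=R-h$.

**Lemma 1.** *The following hold for any prior density with $\mathbf E[X^p]<\infty$.*

*(i) In a BNE in threshold policies, all agents use the same threshold.*

*(ii) $\tau$ is an equilibrium threshold if and only if*
$$h(\tau)\le A(\tau)\quad\text{and}\quad B(\tau+1)\le h(\tau+1).\tag{2}$$
*It is strict if both inequalities are strict.*

*(iii) For $n\ge1$, $\Psi(n)-\Psi(n-1)=\frac{g}{1+\eta}\,\mathbf P(Y=n)\,D(n)$.*

*Proof.* At signal $y$, the advantage of the low-signal action for agent $i$ is a positive multiple of
$$\frac1{N-1}\sum_{j\ne i}\mathbf P(Y'\le\tau_j\mid Y=y)-h(y).\tag{3}$$
For $N=\infty$, the average is replaced by its common term.

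Suppose that $\tau_i>\tau_j$. At $y=\tau_i$, expression (3) is nonnegative for agent $i$ and strictly larger for agent $j$. But agent $j$ does not take the low-signal action there. This proves (i).

The posterior given $y+1$ is the posterior given $y$ reweighted by $x$. Hence $h$ is strictly increasing and (3) is strictly decreasing in $y$. It therefore suffices to check $y=\tau$ and $y=\tau+1$, which gives (ii).

For $p>0$, we have $U_n-U_{n-1}=\mathbf P(Y=n\mid X)$, so $\mathbf E[U_n^2-U_{n-1}^2]=2\mathbf P(Y=n)R(n)$. For $p<0$, the first identity changes sign and the second has right side $-2\mathbf P(Y=n)(1-R(n))$. Substitution in (1) gives (iii). ∎

### B. Beliefs under the Gamma prior

Given $Y=n$, the state is Gamma with shape $n+k$ and rate $\lambda+\theta$. Consequently $\frac{1+\eta}g\hat c(n)=\gamma C(n)$, where
$$C(n)=\frac{\Gamma(n+k+p)}{\Gamma(n+k)},\qquad \gamma=\frac{1+\eta}{g(\lambda+\theta)^p},$$
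and
$$\Delta h(n)=\gamma|\Delta C(n)|=\frac{\gamma d\,C(n)}{n+k}.$$
Put
$$q=\frac{\lambda}{2\lambda+\theta},\qquad r=1-q,\qquad \delta=r-q=\frac{\theta}{2\lambda+\theta}.$$
Every pair $(\delta,\gamma)\in(0,1)\times(0,\infty)$ arises from some $\theta,\lambda,g$. Let $S_\ell$ be binomial with $\ell$ trials and success probability $q$, and let
$$\zeta_n=\frac{n-(2n+k)q}{\sqrt{(2n+k)qr}}.$$

**Lemma 2.** *For $n\ge0$,*
$$A(n)=\mathbf P(S_{2n+k}\le n),\qquad A(n)-B(n+1)=q\,\mathbf P(S_{2n+k}=n),\tag{4}$$
$$J(n)=\frac{n+k}{2n+k}\mathbf P(S_{2n+k}=n),\qquad \frac{J(n+1)}{J(n)}=qr\,\frac{(2n+k)(2n+k+1)}{(n+1)(n+k)},\tag{5}$$
$$\Delta B(n)=J(n)\frac{\delta n+rk}{n+k},\qquad \Delta A(n)=J(n+1)\frac{\delta(n+1)+r(k-1)}{r(2n+k+1)}.\tag{6}$$
*The sequence $J$ is unimodal, and for $n\ge1$,*
$$\mathbf P(S_{2n+k}=n)\ge e^{-\zeta_n^2}/\sqrt{8n}.\tag{7}$$

*Proof.* Given $Y=y$, the signal $Y'$ is distributed as the number of successes before the $(y+k)$-th failure. Thus $\mathbf P(Y'\le\tau\mid Y=y)=\mathbf P(S_{\tau+y+k}\le\tau)$ and $J(n)=\binom{2n+k-1}{n}q^nr^{n+k}$. This gives (4) and (5). Subtracting $A(n)-B(n+1)$ from $J(n)$ and from $J(n+1)$ gives (6).

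By (5), $\Delta J(n)$ has the sign of $qr(k^2-3k-2n)-\delta^2(n+1)(n+k)$, which decreases in $n$. So $J$ is unimodal.

For (7), put $\ell=2n+k$ and $x=n/\ell$. By [7, Lemma 17.5.1],
$$\mathbf P(S_\ell=n)\ge\big(8\ell x(1-x)\big)^{-1/2}e^{-\ell\,\mathrm{KL}(x\|q)}.$$
Now use $\ell x=n$ and $\mathrm{KL}(x\|q)\le(x-q)^2/(qr)$. ∎

Equations (5) and (6) give $\Delta R(n)=\dfrac{J(n)M(n)}{2(n+k)}$, where
$$M(n)=\delta n+rk+q(2n+k)\Big(\delta+\frac{r(k-1)}{n+1}\Big).$$
Define $w(n)=\Delta R(n)/|\Delta C(n)|$. Then
$$\rho(n):=\frac{w(n+1)}{w(n)}=qr\,\frac{(2n+k)(2n+k+1)}{(n+1)(n+k+p)}\cdot\frac{M(n+1)}{M(n)}.\tag{8}$$

**Lemma 3.** *The sequence $w$ is unimodal.*

The proof is in Appendix A.

## IV. Peaks of the Potential Function

**Theorem 1 (Two peaks).**

*(a) For every $2\le N\le\infty$, the potential $\Psi$ has at most two peaks.*

*(b) If $N=\infty$ and $p>0$, then $\Psi$ has two peaks if and only if*
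$$\min_{n\ge2}\frac{\hat c(n)}{R(n)}<g<\frac{\hat c(1)}{R(1)}.\tag{9}$$
*In that case, one of the peaks is $\tau=0$.*

*(c) If $N=\infty$ and $p<0$, then $\tau=\infty$ is always a peak. Hence $\Psi$ is never unimodal with a finite maximizer.*

*Proof.* (a) We have $\Delta D=|\Delta C|(w-\gamma)$, and $\{w>\gamma\}$ is an interval by Lemma 3. So $D$ cannot rise, then fall, and then rise again. By Lemma 1(iii), three peaks would require $D$ to take the signs $-,+,-,+$ in that order, which is impossible.

(b) Here $D$ has the sign of $f-\gamma$, where $f=R/C$. We show that $f$ is unimodal. Note that $f(n+1)$ is a strict convex combination of $f(n)$ and $w(n)$.

Suppose first that $w(1)>w(0)$. Directly from the definition of $M$,
$$M(0)\ge qr\,k(k+1),\qquad M(1)\le M(0)+\delta(1+2q)\le M(0)+1.$$
Thus (8) gives $1<\rho(0)\le(M(0)+1)/(k+p)$, so $M(0)>p$. Since $w(0)/f(0)=M(0)/p$, we get $w(0)>f(0)$. By induction, $w>f$ for as long as $w$ keeps rising, and $f$ rises with it.

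In the nonincreasing phase of $w$, the inequality $w(n)\le f(n)$ implies $w(n+1)\le w(n)\le f(n+1)$. So once $f$ stops rising, it never rises again. This also covers the case $w(1)\le w(0)$, by the proof of Lemma 3, since $w$ is then nonincreasing from the start.

Two peaks require a negative value of $D$ on $\{1,2,\dots\}$ followed by a positive one. As $f$ is unimodal, this happens exactly when $D(1)<0<D(n)$ for some $n\ge2$, which is (9). Conversely, (9) gives a peak at 0, and it gives a second peak because $D(n)\to-\infty$.

(c) Here $D(n)=\gamma C(n)-(1-R(n))$. The first term decays polynomially. The second is at most $\mathbf P(S_{2n+k-1}\ge n)$, which decays exponentially because $q<1/2$. So $D$ is eventually positive. ∎

### A. Numerical Example

Take the setting $p=1$, $k=3$, $\theta=0.1$, $\lambda=1$, $N=\infty$ from [1]. The sufficient condition of [1] holds there for $g$ above approximately $18.98$, and its Table I reports $g=20,40,60$.

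We have $q=10/21$, $r=11/21$, $\hat c(n)=(n+3)/1.1$, and
$$R(1)=r^4(1+2q),\qquad R(2)=r^5\big(1+5q+\tfrac{15}2q^2\big).$$
Thus $\hat c(1)/R(1)\approx24.74$ and $\hat c(2)/R(2)\approx22.68$. For every $g\in[22.7,\,24.7]$ we obtain $\Psi(0)>\Psi(1)<\Psi(2)$. Unimodality therefore fails under the hypotheses of [1], and Theorem 1(a) is sharp.

## V. The Number of Threshold Equilibria

Although there are at most two peaks, there can be many equilibria. By Lemma 1(i), counting BNE in threshold policies is the same as counting solutions of (2).

### A. The Gaussian regime

**Lemma 4.** *Fix $K$. Suppose that $\delta\sqrt T\le K$ and $k\le K\sqrt T$, and put $a=\delta\sqrt{2T}$ and $b=k/\sqrt{2T}$. For large $T$, and for $T\le n\le2T$ with $t=\log(n/T)$,*
$$A(n),\ B(n+1)=\Phi\big(ae^{t/2}-be^{-t/2}\big)+O(T^{-1/2}),$$
$$T^{-p}C(n),\ T^{-p}C(n+1)=e^{pt}+O(T^{-1/2}),$$
$$A(n)-B(n+1)\asymp T^{-1/2}.$$
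*The constants depend only on $K$ and $p$.*

*Proof.* Since $q=(1-\delta)/2$, we have $\zeta_n=\delta\sqrt{2n}-k/\sqrt{2n}+O(T^{-1/2})$. The Berry–Esseen theorem bounds the error of the normal approximation to the distribution function of $S_\ell$ by $O((\ell qr)^{-1/2})$. With (4), this gives the first line and the upper bound in the third. The lower bound follows from (7). Finally, $C(n)$ is a product of $d$ factors $n+O(\sqrt T)$, or the reciprocal of such a product. ∎

Lemma 4 leads to the family of functions
$$F_{a,b,\gamma}(t)=\Phi\big(ae^{t/2}-be^{-t/2}\big)+\eta-\gamma e^{dt},\qquad a,b,\gamma\ge0 .$$
Define
$$\eta_d=\frac{\sqrt{2d+1}}{2d}\,\phi\big(\sqrt{2d+1}\big)-\Phi\big(-\sqrt{2d+1}\big),\qquad N_d=1+\lfloor1/\eta_d\rfloor .$$
The bound $\Phi(-x)<\phi(x)/x$ shows that $\eta_d>0$. Note that $N\le N_d$ if and only if $\eta\ge\eta_d$. Numerically, $1/\eta_1\approx28.2$ and $1/\eta_2\approx177.5$, so
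$$N_1=29,\qquad N_2=178 .$$

**Lemma 5.** *Fix $\eta\ge0$. The largest multiplicity of a real zero of any $F_{a,b,\gamma}$ is 3 if $\eta\ge\eta_d$, and 2 otherwise. It is attained at $t=0$, with $\gamma>0$.*

*Proof.* A zero requires $\gamma>0$, and it is simple if $a=b=0$. Otherwise, put
$$z=ae^{t/2}-be^{-t/2},\qquad v=ae^{t/2}+be^{-t/2}.$$
Then $v>0$, $v\ge|z|$, $z'=v/2$ and $v'=z/2$. We can write
$$F'=d\gamma e^{dt}(e^\omega-1),\qquad \omega=\log\frac{v\phi(z)}{2d\gamma}-dt,$$
and differentiation gives
$$\omega'=\frac z2\Big(\frac1v-v\Big)-d,\qquad \omega''=\frac{v^2-z^2}{4v^2}-\frac{v^2+z^2}4 .$$

A zero has multiplicity at least 3 exactly when $F=\omega=\omega'=0$. If $z\ge0$, then $\omega'\le\frac12-d<0$. So $\omega'=0$ forces $z<0$ and $v>1$. Then $\omega''\le(1-v^2)/4<0$, and the multiplicity is exactly 3.

With $x=-z$, the equation $\omega'=0$ reads $x=2dv/(v^2-1)$. The constraint $x\le v$ becomes $v\ge\sqrt{2d+1}$. Eliminating $\gamma$ from $F=\omega=0$ gives
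$$\eta=H(v):=\frac{v\phi(x)}{2d}-\Phi(-x).$$
Since $dx/dv<0$,
$$H'(v)=\phi(x)\Big(\frac1{2d}-\frac{dx/dv}{v^2-1}\Big)>0 .$$
Also $H(\sqrt{2d+1})=\eta_d$ and $H(v)\to\infty$. So a triple zero requires $\eta\ge\eta_d$.

Conversely, if $\eta\ge\eta_d$, solve $H(v)=\eta$ and take $a=(v-x)/2$, $b=(v+x)/2$ and $\gamma=\Phi(-x)+\eta$. This gives a triple zero at $t=0$. For any $\eta$, the choice
$$\gamma=\eta+\tfrac12,\qquad a=b=d\gamma\sqrt{2\pi}\tag{10}$$
gives $F(0)=F'(0)=0$. ∎

### B. The remaining regime

Outside the range of Lemma 4, the normal approximation is not accurate enough, because beliefs can be exponentially small and costs can be almost constant. We use the exact identities of Lemma 2 instead. Put
$$\nu=\frac{\delta T+k}{T+k},\qquad\text{so that}\qquad \max\Big\{\delta,\frac k{T+k}\Big\}\le\nu<1 .$$

**Lemma 6.** *There is a constant $K$, depending only on $p$, with the following property. If $\nu\sqrt T>K$, then $[T,2T)$ contains $O(T^{3/4})$ equilibrium thresholds, for every $N$.*

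The proof is in Appendix B. Both it and the next theorem use the following observation. If $\tau$ satisfies (2), then $\gamma C(\tau)\le2$ when $p>0$, and $\gamma C(\tau+1)\le2$ when $p<0$. For large $T$, we have $C(n)\asymp(T+k)^p$ on $[T,2T]$. Hence, whenever $[T,2T)$ contains an equilibrium threshold,
$$\gamma(T+k)^p\lesssim1 .\tag{11}$$

### C. The sharp count

Let $\mathcal Q_{N,p}(T)$ be the maximum, over all admissible $k,\theta,\lambda,g$, of the number of equilibrium thresholds in $\{0,\dots,T\}$.

**Theorem 2 (Maximum number of threshold equilibria).** *For every nonzero integer $p$ and all sufficiently large $T$,*
$$\mathcal Q_{N,p}(T)\asymp\begin{cases}T^{5/6},&2\le N\le N_{|p|},\\ T^{3/4},&N_{|p|}<N\le\infty.\end{cases}$$
*The constants depend only on $p$. The lower bounds hold even if only strict equilibria are counted.*

*Proof.* Let $m=3$ in the first case and $m=2$ in the second, so that the claimed order is $T^{1-1/(2m)}$. Write $\tilde\gamma=\gamma T^p$.

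*Upper bound.* By summing over dyadic blocks, it suffices to bound the count in $[T,2T)$ for large $T$. Lemma 6 does this when $\nu\sqrt T>K$. Otherwise, $\delta\sqrt T\le K$ and $k\le2K\sqrt T$, so Lemma 4 applies. By (11), we may assume that $\tilde\gamma\lesssim1$.

Let $\tau$ be an equilibrium threshold in the block, and put $t=\log(\tau/T)$. Then (2) and Lemma 4 give
$$|F_{a,b,\tilde\gamma}(t)|\lesssim T^{-1/2}\ \ \text{if }p>0,\qquad |F_{b,a,\tilde\gamma}(-t)|\lesssim T^{-1/2}\ \ \text{if }p<0.$$
In either case, the equilibria give points of $[-1,1]$, at least $1/(2T)$ apart, at which a member $F$ of the family is $O(T^{-1/2})$.

The parameters $a,b,\tilde\gamma$ range over a compact set. So does $\eta$: it lies in $[0,1]$ when $m=3$, and in $[0,1/N_d]\subset[0,\eta_d)$ when $m=2$. By Lemma 5 and compactness, there is a constant $c_0>0$ with
$$\max_{0\le j\le m}|F^{(j)}(t)|\ge c_0\qquad\text{for }|t|\le1.$$
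The derivatives up to order $m+1$ are uniformly bounded. We can therefore cut $[-1,1]$ into $O(1)$ intervals, on each of which one fixed derivative of order $j\le m$ satisfies $|F^{(j)}|\ge c_0/2$.

We now use the standard sublevel-set argument (see [8]). An interval with $j=0$ contains none of our points when $T$ is large. If an interval with $j\ge1$ contains $j\ell+1$ points, select every $\ell$-th one. The $j$-th divided difference of $F$ at the selected points has absolute value at least $c_0/(2\,j!)$, and it is also $O\big(T^{-1/2}(T/\ell)^j\big)$. Hence $\ell\lesssim T^{1-1/(2j)}\le T^{1-1/(2m)}$.

*Lower bound.* It suffices to construct the equilibria in $[T,2T]$. Take $(a_0,b_0,\gamma_0)$ from Lemma 5, so that $F_{a_0,b_0,\gamma_0}$ has a zero of multiplicity $m$ at 0. These parameters are bounded in terms of $p$. If $p<0$, exchange $a_0$ and $b_0$. Choose
$$\delta=\frac{a_0+T^{-1/2}}{\sqrt{2T}},\qquad k=\big\lceil b_0\sqrt{2T}\,\big\rceil+d+1 .$$
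Lemma 4 applies with $(a,b)=(a_0,b_0)+O(T^{-1/2})$.

Consider the integers $\tau\in[T,\,T+T^{1-1/(2m)}]$. By Lemma 1(ii), $\tau$ is a strict equilibrium threshold whenever $\tilde\gamma$ lies in the open interval
$$T^p\Big(\frac{B(\tau+1)+\eta}{C(\tau+1)},\ \frac{A(\tau)+\eta}{C(\tau)}\Big)\qquad\text{if }p>0,$$
$$T^p\Big(\frac{1+\eta-A(\tau)}{C(\tau)},\ \frac{1+\eta-B(\tau+1)}{C(\tau+1)}\Big)\qquad\text{if }p<0.$$
Since $C$ is increasing in the first case and decreasing in the second, each interval has length at least
$$T^p\,\frac{A(\tau)-B(\tau+1)}{C(\tau)}\gtrsim T^{-1/2}.$$
By Lemma 4, both endpoints equal $\gamma_0+O(t^m+T^{-1/2})$, where $t=\log(\tau/T)$. For our thresholds, $t^m\le T^{-1/2}$.

We thus have at least $T^{1-1/(2m)}$ intervals, each of length $\gtrsim T^{-1/2}$, inside a single interval of length $O(T^{-1/2})$ around $\gamma_0$. By averaging, some $\tilde\gamma>0$ belongs to a constant fraction of them. Choose the gain $g$ that produces this $\tilde\gamma$. ∎

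**Remark 1.** For $p>0$, activation is strictly dominated once $\gamma C(y)>1+\eta$. The examples therefore have $\bar T\asymp T$, and the exponents are also sharp in terms of the bound $\bar T$ of [1]. For fixed finite $N$ and large $T$, they satisfy $\gamma C(0)<\eta$. This is equivalent to $g>N\hat c(0)$, which implies the sufficient condition of [1, Thm. 1].

**Remark 2.** Theorem 2 does not weight thresholds by their probability. The identity
$$\zeta_n=\frac{n-\mathbf E[Y]}{\sqrt{\operatorname{Var}Y}}\sqrt{\frac k{2n+k}}$$
locates them. The $T^{5/6}$ examples lie in a tail of the signal distribution. The $T^{3/4}$ examples built from (10), which exist for every $N$, lie within $O(1)$ standard deviations of $\mathbf E[Y]$. In those examples $\sqrt{\operatorname{Var}Y}\asymp T^{3/4}$, so the equilibria are spread over a constant fraction of a standard deviation of $Y$.

## VI. Beyond the Gamma Prior

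The Gamma densities above are log-concave, and one might expect this property to be the reason for Theorems 1 and 2. It is not.

**Theorem 3 (Log-concave priors).** *Fix an integer $p\ge1$ and $2\le N\le\infty$, and let $\lambda=1$. There is $c>0$ such that, for every large $T$, some log-concave prior density on $(0,\infty)$ has both of the following properties.*

*(a) For some gain, $\Psi$ has at least $c\sqrt T$ peaks in $\{0,\dots,2T\}$.*

*(b) For some gain, at least $cT$ thresholds in $\{0,\dots,2T\}$ are strict equilibrium thresholds.*

*Proof.* Constants in this proof may depend on $p$ and $N$.

*Construction.* Let $\gamma_0=\eta+\frac12$ and
$$\psi(s)=\sqrt{2/s}\;\Phi^{-1}(\gamma_0s^p-\eta).$$
Then $\psi(1)=0$ and $\psi'(1)>0$. Choose $\epsilon\in(0,\frac12)$ and $c_1>0$ so that $\psi$ is smooth and $\psi'\ge c_1$ on $[1-\epsilon,1+\epsilon]$. On this interval put
$$\psi_T(s)=\psi(s)+LT^{-1/2}\sin\big(c_1\sqrt T\,s/L\big),$$
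and extend $\psi_T$ continuously by constants on both sides. The constant $L$ will be chosen below. For $T$ large in terms of $L$, we have $|\psi_T|\lesssim1$, $0\le\psi_T'\lesssim1$ and $\psi_T(1+\epsilon)>0$, with bounds independent of $L$.

Let the prior be proportional to $e^{-V}$, where $V'(x)=T^{-1/2}\psi_T(x/T)$. It is log-concave, it has an exponential tail, and $0\le V''\lesssim T^{-3/2}$ almost everywhere.

*Beliefs.* Let $s=n/T\in[1-\epsilon,1+\epsilon]$ and $\vartheta=V'(n)=O(T^{-1/2})$. The posterior given $Y=n$ is the Gamma law with shape $n+1$ and rate $1+\vartheta$, reweighted by
$$\exp\big(-V(x)+V(n)+\vartheta(x-n)\big)\in\big[1-O(T^{-3/2}(x-n)^2),\ 1\big].$$
Under this Gamma law, $\mathbf E(X-n)^4=O(T^2)$. So the two laws are within $O(T^{-1/2})$ in total variation, and the Cauchy–Schwarz inequality gives $\hat c(n)=n^p(1+O(T^{-1/2}))$.

Under the Gamma law, (4) holds with $k=1$ and $q=1/(2+\vartheta)$, and $\zeta_n=\vartheta\sqrt{n/2}+O(T^{-1/2})$. The Berry–Esseen and mean value theorems now give
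$$A(n),\ B(n)=\gamma_0s^p-\eta+\xi_nLT^{-1/2}\sin\frac{c_1n}{L\sqrt T}+O(T^{-1/2}),\tag{12}$$
where $\xi_n\asymp1$. None of the implied constants depends on $L$.

*Part (a).* Take $g=(1+\eta)T^p/\gamma_0$, so that $h(n)=\gamma_0s^p-\eta+O(T^{-1/2})$. Fix $L$ large enough that the sine term in (12) dominates the errors near its extrema. Then $D$ changes sign from positive to negative in each of order $\sqrt T$ periods. Lemma 1(iii) gives the peaks.

*Part (b).* Let $U(x)=\mathbf P(Y'\le n\mid X=x)$, and let $X_1,X_2$ be independent draws from the posterior given $Y=n$. The posterior given $n+1$ is obtained by reweighting by $x$, so
$$A(n)-B(n+1)=\frac{\mathbf E\big[(U(X_1)-U(X_2))(X_2-X_1)\big]}{2\,\mathbf E[X_1]}.$$
The integrand is nonnegative because $U$ is decreasing. By the central limit theorem and the total variation bound, the event $\{X_1<n-\sqrt n,\ X_2>n+\sqrt n\}$ has probability bounded away from zero. On this event the integrand is $\gtrsim\sqrt T$. Since $\mathbf E[X_1]\lesssim T$, we obtain $A(n)-B(n+1)\gtrsim T^{-1/2}$.

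Thus each of order $T$ thresholds is a strict equilibrium threshold for an interval of values of $(1+\eta)T^p/g$ of length $\gtrsim T^{-1/2}$. By (12), with $L$ now fixed, all these intervals lie within $O(T^{-1/2})$ of $\gamma_0$. The averaging step of Theorem 2 finishes the proof. ∎

## VII. Conclusions and Future Work

In the Gamma–Poisson Global Game with linear benefit and an integer cost exponent, unimodality of the potential must be weakened to a bound of two peaks. Uniqueness of the threshold equilibrium fails at the worst-case rate $T^{5/6}$ or $T^{3/4}$, depending on the population size. For increasing costs, neither upper bound survives the passage to general log-concave priors.

We have not determined the leading constants in Theorem 2. Our proofs use $|p|\ge1$ in Lemmas 3 and 5, so small real exponents may allow zeros of higher multiplicity and larger counts. Nonlinear benefit functions are a second direction for future work.

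## Appendix A: Proof of Lemma 3

The polynomial $Q(n)=(n+1)M(n)$ is quadratic with a positive leading coefficient. For $k\ge3$,
$$Q(-1)=qr(k-1)(k-2)>0,\qquad Q(-k/2)=\frac k2\Big(1-\frac k2\Big)<0 .$$
So its roots are $-\alpha$ and $-\beta$, with $1<\alpha<k/2<\beta$. For $k\le2$, the function $M$ is linear with positive coefficients, and the roots are given by $\alpha=1$ and some $\beta>0$. Since $4qr=1-\delta^2$, equation (8) extends to real $x\ge0$ as
$$\rho(x)=(1-\delta^2)\,\frac{(x+\frac k2)(x+\frac{k+1}2)(x+\alpha+1)(x+\beta+1)}{(x+2)(x+k+p)(x+\alpha)(x+\beta)} .$$

For $u,v>0$ we have
$$\log\frac{x+u}{x+v}=\int_0^\infty\frac{(s-v)_+-(s-u)_+}{(x+s)^2}\,ds .$$
Writing $\kappa(s)=s_+-(s-1)_+$, we obtain
$$\log\rho(x)=\log(1-\delta^2)+\int_0^\infty\frac{\chi(s)}{(x+s)^2}\,ds,\tag{13}$$
where
$$\chi(s)=(s-2)_++(s-k-p)_+-\big(s-\tfrac k2\big)_+-\big(s-\tfrac{k+1}2\big)_++\kappa(s-\alpha)+\kappa(s-\beta).$$

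Let $s_k=k-\frac12$ for $k\le2$, and $s_k=\frac k2+1$ for $k\ge3$. We claim that $\chi\ge0$ on $[0,s_k]$, and that
$$\chi(s)=(s-k-p)_+-\big(s-k+\tfrac12\big)+\kappa(s-\beta)\qquad\text{for }s\ge s_k.\tag{14}$$
For $k\le2$, both claims follow from $(s-2)_++\kappa(s-1)=(s-1)_+$, which cancels one of the two negative terms. For $k\ge3$, the first claim follows from $(s-2)_+\ge(s-\frac{k+1}2)_+$ and from $\kappa(s-\alpha)\ge(s-\frac k2)_+$ on $[0,s_k]$. The second follows from $s_k\ge\alpha+1$.

*Case 1: $p\le-1$.* By (14), $\chi\ge-p-\frac12>0$ on $[s_k,\infty)$. Hence $\log\rho$ is strictly decreasing, by (13).

*Case 2: $p\ge1$.* By (14), $\chi$ is nonincreasing on $[s_k,k+p]$, and it is at most $\frac12-p<0$ afterwards. So there is $s_0>0$ such that $\chi\ge0$ on $[0,s_0]$ and $\chi\le0$ on $[s_0,\infty)$.

We apply a standard variation-diminishing argument (see [9]). The ratio $(x+s_0)/(x+s)$ decreases in $x$ when $s<s_0$, and increases in $x$ when $s>s_0$. Since $\log(1-\delta^2)<0$, equation (13) shows that $(x+s_0)^2\log\rho(x)$ is strictly decreasing.

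In both cases, $\rho(n)\le1$ implies $\rho(n')<1$ for all $n'>n$. Therefore $w$ is unimodal. ∎

## Appendix B: Proof of Lemma 6

Let $I=\{T,\dots,2T\}$, and let $\mathcal S$ be the set of equilibrium thresholds in $[T,2T)$. We may assume that $\mathcal S$ is nonempty. We take $K\ge2$ large in terms of $p$. Then $T>K^2$ is also large, because $\nu<1$.

Put $\sigma=\max_I\Delta h$. By (11),
$$\Delta h\asymp\sigma\ \text{ on }I,\qquad \sigma\lesssim1/T.$$
Since $r>\frac12$ and $\delta T+k\ge2$, equation (6) gives, for $T\le n<2T$,
$$\Delta B(n)\ge\frac{\nu J(n)}4,\qquad \Delta A(n)\ge\frac{\nu J(n+1)}8 .\tag{15}$$
Define $I_+=\{n\in I:\nu J(n)>16\sigma\}$. This set is an interval, because $J$ is unimodal.

*Step 1: thresholds in $I_+$.* Let $\tau<\tau'$ belong to $\mathcal S$, with $\tau,\tau'+1\in I_+$. Put $J_0=\min\{J(\tau),J(\tau'+1)\}$. Unimodality gives $J\ge J_0$ on $[\tau,\tau'+1]$. By (15), both $A-h$ and $B-h$ increase by at least $\nu J_0/16$ at each step of this range.

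By (2), the total increase of $B-h$ over the range is at most $J(\tau)$, and that of $A-h$ is at most $J(\tau'+1)$. One of these bounds equals $J_0$, so $\tau'-\tau\le16/\nu$. Hence $|\mathcal S\cap I_+|=O(\sqrt T)$.

*Step 2: variation of beliefs outside $I_+$.* For $n\in I\setminus I_+$, equations (5) and (7) give
$$\frac{e^{-\zeta_n^2}}{8\sqrt T}\le J(n)\le\frac{16\sigma}\nu\lesssim\frac1{K\sqrt T}.$$
So $|\zeta_n|\ge1$ when $K$ is large. Put
$$x=\frac n{2n+k},\qquad \Lambda(n)=\frac{qr}{x(1-x)} .$$
The sequence $\Lambda$ is decreasing, and
$$\Lambda-1=\frac{(q-x)(1-q-x)}{x(1-x)},\qquad 1-q-x=\frac\delta2+\frac k{2(2n+k)}\ge\frac\nu8 .$$
If $\Lambda\in[\frac12,2]$, then $|\zeta_n|\ge1$ gives $|q-x|\ge\sqrt{x(1-x)/(2(2n+k))}$. Therefore
$$|\Lambda-1|\ge\frac{\nu}{8\sqrt{2n}}\ge\frac K{16T}.$$
Whether or not $\Lambda\in[\frac12,2]$, it follows that $|\log\Lambda(n)|\ge K/(32T)$.

Let $W=\Delta B/\Delta h$. By (5) and (6), $\Delta\log W(n)=\log\Lambda(n)+O(1/T)$ on $I$, with a constant independent of $K$. For large $K$, we conclude that on $I\setminus I_+$ the increment $\Delta\log W$ has the sign of $\log\Lambda$ and has absolute value at least $1/T$.

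*Step 3: thresholds outside $I_+$.* Split $I\setminus I_+$ according to the signs of $\log\Lambda$ and $W-1$. This produces at most six intervals. On each of them, $|\log W|$ is monotone with steps of size at least $1/T$. So the $i$-th smallest value of $|W-1|$ on such an interval is at least $(i-1)/(2T)$.

Put $G=B-h$. Since $\Delta G=(W-1)\Delta h$, the sequence $G$ is monotone on each interval. For $\tau\in\mathcal S\setminus I_+$, condition (2) gives
$$-\frac{16\sigma}\nu\le-J(\tau)\le G(\tau)\le G(\tau+1)+\Delta h(\tau)\le\sigma .$$
Suppose that one of the intervals contains $\ell\ge2$ elements of $\mathcal S$. Summing $|\Delta G|$ from the first of them to the last yields
$$\frac{\sigma(\ell-1)(\ell-2)}T\lesssim\frac\sigma\nu .$$
Hence $\ell\lesssim\sqrt{T/\nu}\le T^{3/4}$. Together with Step 1, this proves the lemma. ∎

## References

[1] M. M. Vasconcelos and B. Touri, "Multi-agent coordination under Poisson observations: A global game approach," arXiv:2507.00424, 2025.

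[2] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, vol. 61, pp. 989–1018, 1993.

[3] S. Morris and H. S. Shin, "Global games: Theory and applications," in *Advances in Economics and Econometrics*, vol. 1. Cambridge University Press, 2003, pp. 56–114.

[4] S. Park, B. Touri, and M. M. Vasconcelos, "Strategic delay and coordination efficiency in global games," arXiv:2604.05298, 2026.

[5] S. Morris, H. S. Shin, and M. Yildiz, "Common belief foundations of global games," *Journal of Economic Theory*, vol. 163, pp. 826–848, 2016.

[6] M. M. Vasconcelos, "Global games with Poisson observations: Bio-inspired distributed coordination of multi-agent systems," arXiv:2110.05735, 2021.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[8] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *Journal of the American Mathematical Society*, vol. 12, pp. 981–1015, 1999.

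[9] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.
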